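\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-Sided Stability Laws for Parameter Identifiability\\
under Degenerate Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Fisher information of a nonlinear model is singular, the stability
of a least-squares estimate depends on both the residual norm $\nu$ and the
size $\eps$ of the data perturbation. Wang and Hao bounded the displacement of
the estimate by a multiple of $\eps/\sqrt{\eps+\nu}$, provided the residual is
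uniformly aligned with the curvature of the model. We replace this upper bound
by a two-sided estimate for each individual perturbation. It requires no
alignment and allows the Fisher information to be only nearly singular. It
determines the displacement up to constants outside a narrow window, within
which first and second derivatives are shown to be insufficient. Under the
hypotheses of Wang and Hao, there is an explicit threshold $\eps_c$ such that
the worst-case displacement has order $\eps$ below it, uniformly in $\nu$, and
order $(\eps-\eps_c)^{1/2}$ above it. The two regimes are joined by a layer of
width $\nu^{3/2}$ with optimal bound $\nu^{3/4}$, whose limiting profile we
compute exactly. We also extend the crossover to degeneracies of arbitrary
order $p$, where the residual improves the H\"older exponent from $1/p$ to
$2/p$. Explicit models show that these exponents are attained.
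\end{abstract}

\tableofcontents

\section{Introduction}
Mechanistic models are often fitted to data that constrain some combinations
of parameters very weakly. Profile likelihood detects such combinations by
repeated optimization \cite{Raue}. The well-posedness approach
\cite{WH25,WH} asks instead how far the estimate can move when the data are
perturbed. For an injective Jacobian, the answer to first order is a condition
number involving the residual and the curvature of the model \cite{BW,BV}.

The singular case is the subject of the main theorem of Wang and Hao
\cite[Theorem~3]{WH}. Suppose that the second-order response is coercive on the
kernel $\cN$ of the Fisher matrix, with constant $c_2>0$, and that the residual
norm $\nu$ is small. If $\nu>0$, suppose also that the curvature $\gamma$ in the
direction of the residual is at least a fixed $\gamma_0>0$. They prove that the
null and range components of the displacement obey
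\begin{equation}\label{eq:WH}
|\Delta\eta_{\cN}|\le \frac{C\eps}{\sqrt{\eps+\eps_*}},\qquad
|\Delta\eta_{\cR}|\le C\eps,\qquad \eps_*=\frac{\gamma\nu}{c_2}.
\end{equation}
They remark that \eqref{eq:WH} is conservative below $\eps_*$, and they describe
a pitchfork bifurcation for the quadratic model restricted to a single null
direction. This leaves open the true order of the displacement in the full
problem, as well as the cases of small $\gamma$, of small nonzero Fisher
eigenvalues, and of $c_2=0$.

Several neighboring results are known. Slow rates under singular information
are classical for correctly specified statistical models \cite{Sargan,RCBR}.
H\"older upper estimates are available for perturbed optimization problems and
singular equations \cite{BS,IKS}, including a recent exponent $1/3$ for
ball-constrained linear least squares \cite{WangHu}. Rhee and Byun \cite{RB}
compare the full and Gauss--Newton Hessians under ridge regularization.
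Geometrically, the data that lead to a given fit form a Voronoi cell
\cite{CRSW}, and the degenerate distance functions of a cross-cap are described
by its focal conic \cite{FH}. To our knowledge, none of these works gives
matching bounds that are uniform in the residual and the perturbation, and
\eqref{eq:WH} is the best joint estimate available.

In this paper we prove such matching bounds. Our tools are the
Lyapunov--Schmidt reduction and the imperfect pitchfork of bifurcation theory
\cite{GS}, together with Glaeser's inequality \cite{Glaeser}. The effect missed
by a calculation along one null direction is that the perturbation also moves
the well-determined parameters, and the mixed second derivatives convert this
motion into a force on the null parameters. The worst perturbation divides its
norm between producing this force and cancelling the restoring curvature. This
balance yields the exponent $3/4$.

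\section{Methods}
\subsection{Overview of the stability analysis}
Theorem~\ref{thm:point} estimates the response to a given perturbation from
above and below. Theorem~\ref{thm:worst} treats the worst perturbation of a
given size, and Corollaries~\ref{cor:three} and~\ref{cor:range} compare the
result with \eqref{eq:WH}. Theorem~\ref{thm:profile} gives the exact crossover
profile. Theorem~\ref{thm:order} removes second-order coercivity. All proofs
are in the Appendices.

\subsection{Definitions and derivatives}
Let $h(\eta)\in\R^N$ be the stacked model output, with $\eta\in\R^k$, and let
$\hat h$ be the data. Norms are Euclidean. The perturbed loss is
\[
l_\delta(\eta)=\tfrac12|h(\eta)-\hat h+\delta|^2 .
\]
At the reference point $\eta^*$, let $J$ and $H$ be the first and second
derivatives of $h$, and put
\[
F=J^\top J,\quad r=h(\eta^*)-\hat h,\quad \nu=|r|,\quad
\Phi(d)=h(\eta^*+d)-h(\eta^*).
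\]
Fix an orthogonal splitting $\R^k=\cR\oplus\cN$ into nonzero $F$-invariant
subspaces, and set
\[
\sigma_+=\min_{x\in\cR,\,|x|=1}|Jx|,\qquad
\sigma=\max_{\xi\in\cN,\,|\xi|=1}|J\xi| .
\]
The setting of \cite{WH} is $\sigma=0$. Let $\Pi$ and $\Pi^\perp$ be the
orthogonal projectors onto $T=J\cR$ and $W=T^\perp$. Note that $J\cN\subset W$.
Write $J_\cR:\cR\to T$ for the restriction of $J$. For $\xi,\zeta\in\cN$ and
$a\in T$, define
\[
Q[\xi,\zeta]=\Pi^\perp H[\xi,\zeta],\qquad Q(\xi)=Q[\xi,\xi],\qquad
B[a,\xi]=\Pi^\perp H[J_\cR^{-1}a,\xi].
\]
The constants in \eqref{eq:WH} are $c_2=\min_{|\xi|=1}|Q(\xi)|$ and, for
$\nu>0$, $\gamma=\min_{|\xi|=1}\ip{r/\nu}{Q(\xi)}$.

\begin{assumption}[Smoothness and second-order coercivity]\label{ass}
The map $h$ is $C^3$ near $\overline B(\eta^*,R)$, with derivatives of orders
one to three bounded by $M$. Moreover $J^\top r=0$, $\sigma_+>0$ and $c_2>0$.
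\end{assumption}

The $C^3$ regularity is the standing hypothesis of \cite{WH}, although the
proof of \eqref{eq:WH} uses only $C^2$. Theorem~\ref{thm:order} covers $C^2$
models.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$.
Unless stated otherwise, constants depend only on $k,R,M,\sigma_+,c_2$. We fix
a sufficiently small constant $\varrho$, then a sufficiently small constant
$\eps_0$, and assume throughout that
\[
\nu,\sigma\le\eps_0,\qquad 0<\eps\le\eps_0,\qquad |\delta|\le\eps .
\]

\begin{definition}[Worst-case displacement]
Let $\cM_\delta$ be the set of minimizers of $l_\delta$ on
$U=\overline B(\eta^*,\varrho)$. For $\eta_\delta\in\cM_\delta$, write
$\Delta\eta=\eta_\delta-\eta^*=\Delta\eta_\cR+\Delta\eta_\cN$, and set
\[
\Omega(\eps)=\sup_{|\delta|\le\eps}\ \sup_{\eta_\delta\in\cM_\delta}|\Delta\eta| .
\]
\end{definition}

Comparison with $\eta^*$ gives $|\Phi(\Delta\eta)|\le2(\nu+\eps)$ on any ball.
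Hence, for small $\nu+\eps$, the same minimizers are obtained on any larger
closed ball in which $\Phi$ vanishes only at $0$, such as the ball of \cite{WH}.

\subsection{Two-sided stability laws}
\paragraph{The response to a given perturbation.}
Put
\[
a=-\Pi\delta,\qquad w=r+\Pi^\perp\delta,\qquad \kappa=|w|+\sigma .
\]
Define a symmetric operator $D$ on $\cN$ (the restoring curvature) and a vector
$f\in\cN$ (the force) by
\[
\ip{D\xi}{\zeta}=\ip{w}{Q[\xi,\zeta]},\qquad
\ip{f}{\zeta}=\ip{w}{J\zeta+B[a,\zeta]} .
\]
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $D$, let $(e_i)$ be a
corresponding orthonormal eigenbasis, and let $f_i=\ip f{e_i}$. For $b,m\ge0$,
let $\phi(b,m)=\min\{b/m,\,b^{1/3}\}$, with $\phi(b,0)=b^{1/3}$. Set
\[
\Gamma(\delta)=|a|+(-\lambda_1)_+^{1/2}+\max_i\phi(|f_i|,|\lambda_i|).
\]

\begin{theorem}[Two-sided law for each perturbation]\label{thm:point}
Under Assumption~\ref{ass} there is a constant $L$ with the following property.
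Let $\rho(\delta)=\kappa$ if $|\lambda_1|\le L\kappa^2$, and $\rho(\delta)=0$
otherwise. Then every $\eta_\delta\in\cM_\delta$ satisfies
\begin{gather}
|\Delta\eta|+\rho(\delta)\asymp\Gamma(\delta)+\rho(\delta),\label{eq:point}\\
|\Delta\eta_\cR-J_\cR^{-1}a|\lesssim\kappa|\Delta\eta|+|\Delta\eta|^2 .\label{eq:range}
\end{gather}
\end{theorem}

The operator $D$ is linear in $w$, whereas the exceptional window
$|\lambda_1|\le L\kappa^2$ has quadratic width. Outside this window,
$|\Delta\eta|\asymp\Gamma(\delta)$.

\paragraph{The worst perturbation.}
Define the threshold
\begin{equation}\label{eq:ec}
\eps_c=\min_{\xi\in\cN,\,|\xi|=1}\frac{\ip r{Q(\xi)}}{|Q(\xi)|}.
\end{equation}
This is the smallest of the directional pitchfork values noted in \cite{WH}.
Always $|\eps_c|\le\nu$. If $\gamma\ge0$, then
$\gamma\nu/M\le\eps_c\le\eps_*$, and $\eps_c=\eps_*$ when $\dim\cN=1$.

Call a minimizer $e$ in \eqref{eq:ec} a \emph{critical direction}. Fix one, and
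put
\[
n=\frac{Q(e)}{|Q(e)|},\qquad r_e=r-\eps_cn,\qquad
W_e=\{v\in W:\ v\perp Q[e,\cN]\}.
\]
The forces that can act along $e$ are measured by $\alpha=|\ip n{Je}|$ and
\begin{equation}\label{eq:beta}
\beta=\max\bigl\{\ip{r_e}{B[a,e]}+\ip v{Je}:\
a\in T,\ v\in W_e,\ |a|^2+|v|^2=1\bigr\}.
\end{equation}
With $\bar\nu=\nu+\sigma$, we have $\alpha\le\sigma$ and
$0\le\beta\lesssim\bar\nu$. Finally, let $m=|\eps-\eps_c|$ and
\begin{equation}\label{eq:Psi}
\Psi(\eps;\alpha,\beta)=\eps+(\eps-\eps_c)_+^{1/2}+\phi(\alpha\eps,m)
+\frac{\beta\eps}{(m^2+m\eps+\beta\eps^{3/2})^{1/2}},
\end{equation}
where the last term is zero if $\beta=0$.

\begin{theorem}[Worst-case law without residual alignment]\label{thm:worst}
Under Assumption~\ref{ass} there is a constant $L'$ with the following property.
Let $\rho_\eps=\bar\nu$ if $m\le L'\bar\nu^2$, and $\rho_\eps=0$ otherwise.
\begin{enumerate}
\item[(1)] In every dimension, $\Omega(\eps)\gtrsim\eps$ and
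\[
\Psi(\eps;\alpha,\beta)\ \lesssim\ \Omega(\eps)+\rho_\eps\
\lesssim\ \Psi(\eps;\sigma,\bar\nu)+\rho_\eps .
\]
\item[(2)] If $\dim\cN=1$, then
$\Omega(\eps)+\rho_\eps\asymp\Psi(\eps;\alpha,\beta)+\rho_\eps$.
\end{enumerate}
\end{theorem}

Under the hypotheses of \eqref{eq:WH}, the term $\rho_\eps$ can be dropped.

\begin{corollary}[Three stability regimes]\label{cor:three}
Under Assumption~\ref{ass}, let $\sigma=0$, $\nu>0$ and $\gamma\ge\gamma_0>0$.
Allow $\eps_0$ and the constants to depend on $\gamma_0$. Then
\begin{equation}\label{eq:three}
\Omega(\eps)\lesssim(\eps-\eps_c)_+^{1/2}
+\eps\Bigl(\frac{\nu}{|\eps-\eps_c|+\nu^{3/2}}\Bigr)^{1/2}.
\end{equation}
The following statements hold, with constants that may also depend on
$\theta\in(0,1)$ and $\beta_0>0$.
\begin{enumerate}
\item[(1)] Lipschitz regime. If $\eps\le(1-\theta)\eps_c$, then
$\Omega(\eps)\asymp\eps$.
\item[(2)] H\"older regime. If $\eps\ge\eps_c+\nu^{3/2}$, then
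$\Omega(\eps)\asymp(\eps-\eps_c)^{1/2}$.
\item[(3)] Critical layer. If $\beta\ge\beta_0\nu$, the two sides of
\eqref{eq:three} are comparable for all $\eps\le\eps_0$. In particular,
$\Omega(\eps)\asymp\nu^{3/4}$ for $|\eps-\eps_c|\le\nu^{3/2}$.
\end{enumerate}
\end{corollary}

Thus \eqref{eq:three} improves \eqref{eq:WH} by a factor of order $\nu^{1/2}$ in
the Lipschitz regime and $\nu^{1/4}$ in the critical layer. The weaker estimate
\eqref{eq:WH} also holds for much smaller $\gamma$.

\begin{corollary}[Weakly aligned residuals]\label{cor:range}
Under Assumption~\ref{ass}, let $\sigma=0$, $\nu>0$ and $\gamma\ge2ML'\nu$. Then
\eqref{eq:WH} holds with $C$ independent of $\gamma$ and $\nu$.
\end{corollary}

\paragraph{The profile of the crossover.}
In the critical layer the leading constant can be found as well.

\begin{theorem}[Exact crossover profile]\label{thm:profile}
Fix a model satisfying Assumption~\ref{ass} with $\sigma=0$. Let $r=\nu\hat r$,
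where $\hat r\in W$ is a fixed unit vector with $\gamma>0$, and suppose that the
critical direction $e$ is unique up to sign. Write $q=|Q(e)|$,
$\eps_c=\hat\mu\nu$ and $\beta=\hat\beta\nu$. Then, for every $z\in\R$,
\begin{equation}\label{eq:profile}
\lim_{\nu\to0}\frac{\Omega(\eps_c+z\nu^{3/2})^2}{\nu^{3/2}}
=\frac1q\Bigl(z+\sqrt{z^2+\hat\mu\hat\beta^2/q}\,\Bigr).
\end{equation}
\end{theorem}

For $\hat\beta=0$ the right side is $2z_+/q$, the pitchfork anticipated in
\cite{WH}. For $\hat\beta>0$ its corner is replaced by a hyperbola.

\subsection{Degeneracy of arbitrary order}
We now drop Assumption~\ref{ass}. Let $h$ be $C^2$ and $\cN=\ker F$. For small
$\xi\in\cN$ there is a unique small $x\in\cR$ with $\Pi\Phi(x+\xi)=0$. Define
the \emph{reduced response} by $G(\xi)=\Phi(x+\xi)\in W$. Let $\mathcal V$ be the
set of residuals $v\in W$ for which $d=0$ is a local minimizer of
$|\Phi(d)+v|^2$.

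\begin{theorem}[Crossover without second-order coercivity]\label{thm:order}
Suppose that $G(\xi)\ne0$ for small $\xi\ne0$. Let $\hat r\in W$ be a unit vector
such that $\nu_0\hat r\in\mathcal V$ for some $\nu_0>0$ and
\[
\hat\mu:=\liminf_{\xi\to0}\frac{\ip{\hat r}{G(\xi)}}{|G(\xi)|}>0 .
\]
Let $r=\nu\hat r$, $\eps_c=\hat\mu\nu$ and $\theta\in(0,1)$. With $\varrho$,
$\eps_0$ and the constants depending only on the model, $\hat r$ and $\theta$,
the following statements hold for every $\eta_\delta\in\cM_\delta$.
\begin{enumerate}
\item[(1)] $|G(\Delta\eta_\cN)|\lesssim\eps^2/(\eps+\eps_c)$.
\item[(2)] If $\mathcal V$ has nonempty interior in $W$ and
$\eps\le(1-\theta)\eps_c$, then $|G(\Delta\eta_\cN)|\lesssim\eps^2$.
\item[(3)] Suppose that $G/|G|\to n$ along a continuous arc tending to $0$, where
$\ip{\hat r}n=\hat\mu$. If $\eps\ge(1+\theta)\eps_c$ and $\delta=-\eps n$, then
$|G(\Delta\eta_\cN)|\asymp\eps$.
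\end{enumerate}
\end{theorem}

If $|G(\xi)|\asymp|\xi|^p$, parts (2) and (3) give a null displacement
$O(\eps^{2/p})$ below the threshold and of worst-case order $\eps^{1/p}$ above
it. If $c_2>0$, then $G(\xi)=\frac12Q(\xi)+o(|\xi|^2)$, so $\eps_c$ agrees with
\eqref{eq:ec} and the arc in (3) can be taken to be a ray.

The arc also exists whenever $h$ is analytic. Indeed, by the curve selection
lemma \cite{Loj}, each point in the closure of a semianalytic set is the limit of
a continuous arc in that set. One applies this to
$\{(\xi,v,t):G(\xi)=tv,\ |v|=1,\ t>0\}$ at $(0,n,0)$, where $n$ is a limit
direction realizing $\hat\mu$.

\section{Results}
In the polynomial examples below, $\eta^*=0$.

\subsection{The cross-cap as a benchmark for the exponents}
Let $h(x,y)=(x,\,xy,\,y^2/2)$ and $r=(0,b,\mu)$ with $b,\mu>0$. Then $c_2=1$,
$\eps_c=\mu$ and $\beta=b$. For $b=\mu$, Theorem~\ref{thm:profile} gives
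$\Omega(\eps_c)\sim\eps_c^{3/4}$, so the exponent $3/4$ is attained.

For general $b$ and $\mu$,
\begin{equation}\label{eq:cc}
l_0(x,y)-l_0(0,0)=\tfrac12(x+by)^2+\tfrac12(\mu-b^2)y^2+\tfrac12x^2y^2+\tfrac18y^4 .
\end{equation}
For $\delta=(\eps,0,0)$ the stationarity equations are
\begin{equation}\label{eq:ccstat}
x+\eps+by+xy^2=0,\qquad bx+(\mu+x^2+y^2/2)\,y=0 .
\end{equation}
Take $\mu=b^2$. Then $0$ is the unique unperturbed minimizer and
$\gamma=\nu/(1+b^2)>0$. Equations \eqref{eq:ccstat} give
$b\eps=x^2y+y^3/2-bxy^2$, so $\Omega(\eps)\gtrsim(b\eps)^{1/3}$. Even
H\"older-$\frac12$ stability therefore fails as $\eps\to0$. Thus the lower bound
on $\gamma$ in Corollary~\ref{cor:range} has the optimal order.

Next let $h(x,y)=(x,\,xy^j,\,y^{2j}/2)$ with $j\ge2$, so that $c_2=0$ and $p=2j$.
Substituting $y^j$ for $y$ in \eqref{eq:cc} shows that $\mathcal V$ contains the
open set $\{\mu>b^2\}$. Take $b=\mu\to0$ and $\eps\le\mu/2$. For the cross-cap,
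\eqref{eq:ccstat} gives $|y|\le|x|$, then $x\sim-\eps$, and then $y\sim\eps>0$.
These minimizers lie in the image of the new model, which is a subset of the
cross-cap. The new minimizers therefore satisfy $y^j\sim\eps$, and the exponent
$2/p$ is attained.

\subsection{The exceptional window cannot be removed}
Let $h(x,y)=(x,\,\vartheta y^3,\,y^2/2)$ with $\vartheta\in\{0,1\}$, and let
$r=(0,b,8b^2)$ with $b>0$ small. The two models have the same $J$, $H$ and $r$.
Both have $0$ as their unique unperturbed minimizer, because
$y^2/8+by+4b^2>0$. Take $\eps=7b^2$, so that $m=b^2\asymp\nu^2$.

For $\vartheta=0$, every minimizer has $y=0$, and $\Omega(\eps)=7b^2$. For
$\vartheta=1$ and $\delta=(0,0,-\eps)$, the part of the loss depending on $y$ is
\[
y^2\bigl(y^2/8+by+b^2/2\bigr)+y^6/2 .
\]
It is negative at $y=-4b$ and nonnegative for $|y|\le b/2$, so
$\Omega(\eps)\ge b/2$. A law based only on $J$, $H$ and $r$ must therefore allow
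an error of order $\nu$ at distance of order $\nu^2$ from the threshold.

\subsection{The threshold in several null dimensions}
Let $h=(x,\,y_1^2/2,\,Ay_2^2/2)$ and $r=\nu(0,A,1)/\sqrt{1+A^2}$, with $A\ge1$.
Then $\gamma=c_2=A/\sqrt{1+A^2}$, and
\[
\eps_*=\nu,\qquad \eps_c=\nu/\sqrt{1+A^2}.
\]
The scale $\eps_*$ can thus exceed the true threshold by an arbitrarily large
factor.

\subsection{Two compartments with equal clearance rates}
Let $h(\eta)=E(\eta_1)+E(\eta_2)$, where $E_i(x)=\exp(-t_ie^x)$ and
$t_1,\dots,t_N$ are $N\ge2$ distinct positive times. At $\eta_1^*=\eta_2^*$, the
kernel of $F$ is spanned by $(1,-1)$. Since $E_i''/E_i'=1-t_ie^x$ varies with
$i$, we have $c_2>0$. Symmetry gives $B=0$. For $\gamma\ge\gamma_0$,
Theorem~\ref{thm:worst}(2) yields
$\Omega(\eps)\asymp\eps+(\eps-\eps_c)_+^{1/2}$. Here uniform Lipschitz stability
persists all the way to the threshold.

\section{Discussions}
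The order of stability near a degenerate fit is governed by two blocks of the
model Hessian. The null block $Q$ determines the threshold $\eps_c$. The mixed
block $B$ determines how the displacement grows as this threshold is approached.
A small nonzero Fisher eigenvalue contributes a further force. For example, if
$\dim\cN=1$ and $\sigma\lesssim\nu\asymp\eps_c$, then
\[
\Omega(\eps_c)\asymp\nu+(\alpha\nu)^{1/3}+\beta^{1/2}\nu^{1/4}.
\]
All these quantities are computed from the derivatives already used in
\cite{WH}.

Like \eqref{eq:WH}, the results are local and concern small residuals. We have
not checked the smallness conditions on experimental data. When $\dim\cN>1$ and
$\alpha\ll\sigma$ or $\beta\ll\bar\nu$, the closed-form bounds of
Theorem~\ref{thm:worst}(1) need not match, although Theorem~\ref{thm:point}
remains two-sided. The exact crossover profile for $p>2$ is left open.

\section{Appendices}
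\subsection*{Supplementary Proofs}
We use the coordinates $u=\Pi\Phi(d)$ and $\xi=d_\cN$ of
Lemma~\ref{lem:normal}, and write $s=|u|+|\xi|\asymp|d|$. For $y\ge0$, the
inequality $\phi(b,m)\le y$ is equivalent to $b\le\max\{my,y^3\}$. Hence
\begin{equation}\label{eq:phi}
\phi(b,m)\lesssim y\quad\Longleftrightarrow\quad b\lesssim my+y^3 .
\end{equation}

\paragraph{Theorem \ref{thm:point}}
\begin{proof}
Let $(u,\xi)$ represent a minimizer. Estimate \eqref{eq:range} follows from
Lemma~\ref{lem:normal}(a) and \eqref{eq:O1}.

\emph{Lower bound.} By \eqref{eq:O1}, $|a|\lesssim s$. Since
$2\kappa s^2\le\kappa^2s+s^3$, estimate \eqref{eq:O2} gives, for each unit
$\zeta\in\cN$,
\begin{equation}\label{eq:force}
|\ip f\zeta|\lesssim(|D\zeta|+\kappa^2)s+s^3 .
\end{equation}
With $\zeta=e_i$, this and \eqref{eq:O3} imply $\Gamma\lesssim s+\kappa$. That
proves $\Gamma\lesssim s+\rho$ when $|\lambda_1|\le L\kappa^2$. Take $L\ge1$
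large. If $\lambda_1<-L\kappa^2$, then \eqref{eq:O3} gives $\kappa\le s$, so
$\Gamma\lesssim s$. If $\lambda_1>L\kappa^2$, then \eqref{eq:force} gives
$|f_i|\lesssim\lambda_is+s^3$, and again $\Gamma\lesssim s$.

\emph{Upper bound.} Suppose that $s>0$ and $\Gamma+\rho\le\theta s$. We derive a
contradiction for a small constant $\theta$. For each $i$, either
$|f_i|\le(\theta s)^3$ or $|f_i|\le|\lambda_i|\theta s$. Sorting the components
accordingly, we can write
\[
f=-D\xi_0+f',\qquad |\xi_0|\le\sqrt k\,\theta s,\qquad |f'|\le\sqrt k\,(\theta s)^3 .
\]
For small $\theta,\varrho,\eps_0$, the bound $|a|\le\theta s$ and \eqref{eq:O1}
give $|u|\le s/4$. Thus $|\xi|\ge3s/4$ and $s/2\le|\xi-\xi_0|\le2s$. Pair the
vector in \eqref{eq:O2} with $\xi-\xi_0$, using
$\ip{P(\xi)}\xi\ge\frac12c_2^2|\xi|^4$ and $|P(\xi)|\lesssim s^3$. We obtain
\[
\lambda_1|\xi-\xi_0|^2+\tfrac12c_2^2|\xi|^4
\le C(\kappa^2s^2+\kappa s^3+\theta s^4+s^5).
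\]
Apply Young's inequality to $\kappa s^3$ and absorb the last two terms. This gives
\begin{equation}\label{eq:contra}
\lambda_1|\xi-\xi_0|^2+c_0s^4\le C_0\kappa^2s^2,
\end{equation}
where $c_0,C_0>0$ are independent of $L$ and of small $\theta$. Require
$L\ge4C_0$. If $\lambda_1>L\kappa^2$, then \eqref{eq:contra} is impossible.
Otherwise $\kappa\le\rho+(-\lambda_1)_+^{1/2}\le\theta s$ and
$\lambda_1\ge-\theta^2s^2$. Then \eqref{eq:contra} gives
$c_0\le(C_0+4)\theta^2$, which is false for small $\theta$.
\end{proof}

\paragraph{Theorem \ref{thm:worst}}
\begin{proof}
For $\tau\in[0,\eps]$, put $m_\tau=m+\tau^2/\eps$. Let $\widetilde\Psi$ be
\eqref{eq:Psi} with its last term replaced by
$X(\beta)=\sup_\tau\phi(\beta\tau,m_\tau)$. Take $L'\ge1$ so large that
$\beta^2\le L'\bar\nu^2$. By Lemma~\ref{lem:scalar}, it suffices to prove the
theorem for $\widetilde\Psi$. We shall use
\begin{equation}\label{eq:circle}
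\eps-\tau^2/\eps\le\sqrt{\eps^2-\tau^2}\le\eps-\tau^2/(2\eps).
\end{equation}

The function $\xi\mapsto\ip r{Q(\xi)}-\eps_c|Q(\xi)|$ is nonnegative on $\cN$
and vanishes at $e$. Its derivative there vanishes, which says that
$r_e\in W_e$. Consider perturbations of the form
\begin{equation}\label{eq:special}
\delta=-a-tn+v,\qquad a\in T,\quad v\in W_e,\quad \tau^2=|a|^2+|v|^2 .
\end{equation}
For these, $|\delta|^2=t^2+\tau^2$ and $w=r_e+(\eps_c-t)n+v$. Using
$J^\top r=0$, we find
\begin{align}
\ip{De}{\zeta}&=(\eps_c-t)\ip n{Q[e,\zeta]},\label{eq:De}\\
\ip fe&=-t\ip n{Je}+\ip{r_e}{B[a,e]}+\ip v{Je}
+O(|\eps_c-t|\tau+\tau^2).\label{eq:fe}
\end{align}

\emph{Lower bound.} Taking $\delta\in T$ of norm $\eps$ and using
$|a|\lesssim s$ gives $\Omega(\eps)\gtrsim\eps$. Put $y=\Omega(\eps)+\rho_\eps$.
By the definition of $\rho_\eps$, we have $\bar\nu^2\le m+y^2$. Since
$\kappa\le\bar\nu+\eps$, it follows that $\kappa^2\lesssim m+y^2$.

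Given $\tau\in[0,\eps]$, take $t=\sqrt{\eps^2-\tau^2}$ in \eqref{eq:special},
so that $|\eps_c-t|\le m_\tau$. Let $(a,v)$ be $\pm\tau$ times a maximizer in
\eqref{eq:beta}, with the sign chosen so that the terms in \eqref{eq:fe}
reinforce each other. Then \eqref{eq:fe}, \eqref{eq:force} and \eqref{eq:De} give
\[
\alpha t+\beta\tau\lesssim|\ip fe|+m_\tau\eps\lesssim m_\tau y+y^3 .
\]
By \eqref{eq:phi}, $X(\beta)\lesssim y$. The choice $\tau=0$ also gives
$\phi(\alpha\eps,m)\lesssim y$.

If $\eps>\eps_c$, the choice $\tau=0$ gives $\lambda_1\le-c_2m$. By
\eqref{eq:O3}, $m\le C(\bar\nu^2+\Omega(\eps)^2)$ with $C$ independent of $L'$.
Require $L'\ge2C$. Then either $m\le L'\rho_\eps^2$ or
$m\le2C\Omega(\eps)^2$. Hence $(\eps-\eps_c)_+^{1/2}\lesssim y$, and the lower
bound follows.

\emph{Upper bounds.} Let $(\alpha',\beta')=(\sigma,\bar\nu)$ in part (1), and
$(\alpha',\beta')=(\alpha,\beta)$ in part (2). We claim that for each $\delta$
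there is $\tau\in[0,\eps]$ such that, for all $i$,
\begin{equation}\label{eq:claim}
\frac{\lambda_i}{|Q(e_i)|}\ge\eps_c-\eps+\frac{\tau^2}{2\eps},\qquad
|f_i|\lesssim\alpha'\eps+\beta'\tau+\eps(m_\tau+|\lambda_i|).
\end{equation}
In part (1), take $\tau=|a|$. The first inequality follows from \eqref{eq:ec}
and \eqref{eq:circle}, since $|\Pi^\perp\delta|^2\le\eps^2-\tau^2$. The second
follows from $|f|\lesssim\sigma\eps+(\nu+\eps)\tau$ and $\eps\le\nu+m$. In part
(2), every $\delta$ has the form \eqref{eq:special}, and
$\lambda_1=c_2(\eps_c-t)$. The claim then follows from \eqref{eq:circle} and
\eqref{eq:fe}.

The first inequality in \eqref{eq:claim} implies
\[
-\lambda_1\le M(\eps-\eps_c)_+,\qquad
m_\tau\lesssim|\lambda_i|+(\eps-\eps_c)_+ .
\]
Now put $y=\widetilde\Psi(\eps;\alpha',\beta')$. Then $\eps\le y$,
$(\eps-\eps_c)_+\le y^2$ and $\alpha'\eps+\beta'\tau\lesssim m_\tau y+y^3$.
Consequently $|f_i|\lesssim|\lambda_i|y+y^3$, and $\Gamma(\delta)\lesssim y$.

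If $\rho(\delta)\ne0$, then $|\lambda_1|\le L\kappa^2$. Hence
$m\le C(\bar\nu^2+y^2)$ with $C$ independent of $L'$. For $L'\ge2C$, either
$\rho_\eps=\bar\nu$ or $\bar\nu\le y$. In both cases
$\rho(\delta)\le\bar\nu+\eps\le\rho_\eps+2y$. Theorem~\ref{thm:point} now gives
$|\Delta\eta|\lesssim y+\rho_\eps$.
\end{proof}

\paragraph{Corollary \ref{cor:three}}
\begin{proof}
Here $\eps_c\asymp\nu$. For small $\nu$, the condition $m\le L'\nu^2$ forces
$\eps\asymp\nu$. Thus $\rho_\eps\lesssim\eps\lesssim\Omega(\eps)$, and
$\rho_\eps$ can be omitted from Theorem~\ref{thm:worst}.

If $\eps\le2\eps_c$, then $m+\eps\asymp\nu$. Treating $\eps\le\eps_c/2$ and
$\eps>\eps_c/2$ separately gives
\[
m^2+m\eps+\nu\eps^{3/2}\asymp\nu(m+\nu^{3/2}).
\]
The last term of $\Psi(\eps;0,\nu)$ is therefore comparable to the last term of
\eqref{eq:three}, and both are $\gtrsim\eps$. If $\eps\ge2\eps_c$, then
$\Psi(\eps;0,\nu)$ and the right side of \eqref{eq:three} both have order
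$\eps^{1/2}$. This proves \eqref{eq:three}. It also proves (3), since
$\Psi(\eps;0,\beta)\asymp\Psi(\eps;0,\nu)$ when $\beta\asymp\nu$.

In (1) we have $m\asymp\nu$. In (2) we have
$\eps\sqrt\nu\le(m+\nu)\sqrt\nu\le2m$. In each case \eqref{eq:three} gives the
upper bound, and Theorem~\ref{thm:worst}(1) gives the lower bound.
\end{proof}

\paragraph{Corollary \ref{cor:range}}
\begin{proof}
We have $\eps_*\asymp\eps_c\ge2L'\nu^2$. If $\eps<\eps_c/2$, then $\rho_\eps=0$
and
\[
\Omega(\eps)\lesssim\eps+\nu\eps/\eps_c\lesssim\eps/\sqrt{\eps_c}.
\]
Otherwise $\nu\le\sqrt\eps$, and
$\Omega(\eps)\lesssim\sqrt\eps+\nu^{1/2}\eps^{1/4}+\nu\lesssim\sqrt\eps$.
Thus $\Omega(\eps)\lesssim\eps/\sqrt{\eps+\eps_*}$. Since
$\kappa\lesssim\sqrt{\eps+\eps_*}$, estimate \eqref{eq:range} gives
$|\Delta\eta_\cR|\lesssim\eps$.
\end{proof}

\paragraph{Theorem \ref{thm:profile}}
\begin{proof}
Let $\eps=\eps_c+z\nu^{3/2}$, and let $Z_*\ge0$ be the square root of the right
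side of \eqref{eq:profile}. We have $\kappa=O(\nu)$. By \eqref{eq:three},
\eqref{eq:range} and \eqref{eq:O1}, every minimizer satisfies
\[
s=O(\nu^{3/4}),\qquad |\Delta\eta|=|\xi|+O(\nu),\qquad |u-a|=O(\nu^{7/4}).
\]
With $u$ fixed at its minimizing value, \eqref{eq:grad} gives, uniformly for
$|\xi'|\lesssim\nu^{3/4}$,
\begin{equation}\label{eq:gradcrit}
\nabla_\xi l_\delta(u,\xi')=f+D\xi'+P(\xi')+O(\nu^{5/2}).
\end{equation}

\emph{Upper bound.} Take any sequence $\nu\to0$, with perturbations and
minimizers such that $|\xi|/\nu^{3/4}\to Z>0$. Write $y=|\xi|$, $e'=\xi/y$,
$q'=|Q(e')|$, $n'=Q(e')/q'$ and $\tau=|a|$. Stationarity in the direction $e'$
reads
\begin{equation}\label{eq:radial}
\ip w{B[a,e']}+q'y\ip w{n'}+\tfrac12q'^2y^3=O(\nu^{5/2}).
\end{equation}
The first term is $O(\nu^2)$, so $\ip w{n'}=O(\nu^{5/4})$. On the other hand,
\[
\ip w{n'}=\bigl[\ip r{n'}-\eps_c\bigr]+\bigl[\eps+\ip\delta{n'}\bigr]-z\nu^{3/2}.
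\]
The first bracket is nonnegative, and the second is at least $\tau^2/(2\eps)$ by
\eqref{eq:circle}. Both are therefore $o(\nu)$. Uniqueness of the critical
direction gives $\operatorname{dist}(e',\{\pm e\})\to0$. The second bracket then
gives $\delta/\eps\to-n$, so $w=r_e+o(\nu)$. Hence
$|\ip w{B[a,e']}|\le b\tau$ with $b=(\hat\beta+o(1))\nu$. Now \eqref{eq:radial}
yields
\[
\tfrac12q'^2y^3-q'yz\nu^{3/2}
\le b\tau-\frac{q'y\tau^2}{2\eps}+O(\nu^{5/2})
\le\frac{b^2\eps}{2q'y}+O(\nu^{5/2}).
\]
Dividing by $\nu^{9/4}$ and passing to the limit gives
$q^2Z^4-2qzZ^2\le\hat\mu\hat\beta^2/q$. Therefore $Z\le Z_*$.

\emph{Lower bound.} We may assume $Z_*>0$. Set
\[
\tau_0=\frac{\hat\mu\hat\beta}{qZ_*},\qquad \tau=\tau_0\nu^{5/4},\qquad
t=\sqrt{\eps^2-\tau^2},\qquad A=\frac{\tau_0^2}{2\hat\mu}-z .
\]
Then $\eps_c-t=(A+o(1))\nu^{3/2}$. Take $\delta=-a-tn$, where $|a|=\tau$ and
$\ip{r_e}{B[a,e]}=-\beta\tau$. By the preceding paragraph, every subsequential
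limit of $\xi/\nu^{3/4}$ has the form $Ze$ with $Z\in\R$. Integrating
\eqref{eq:gradcrit} gives
\[
l_\delta(u,\xi')-l_\delta(u,0)
=\ip f{\xi'}+\tfrac12\ip{D\xi'}{\xi'}+\tfrac18|Q(\xi')|^2+o(\nu^3).
\]
Moreover $\ip{D\xi'}{\xi'}\ge(\eps_c-t)|Q(\xi')|$, with equality on $\R e$.
Compare the minimizer with $(u,\nu^{3/4}Z_*e)$, divide by $\nu^3$, and pass to the
limit. We obtain $V(Z)\le V(Z_*)$, where
\[
V(y)=-\hat\beta\tau_0y+\tfrac12qAy^2+\tfrac18q^2y^4 .
\]
The definitions give $V'(Z_*)=0$. Since $V'(y)/y$ is strictly increasing on
$(0,\infty)$, the point $Z_*$ is the unique minimizer of $V$ on $[0,\infty)$.
Finally $V(|Z|)\le V(Z)$, so $|Z|=Z_*$.
\end{proof}

\paragraph{Theorem \ref{thm:order}}
\begin{proof}
By the inverse function theorem, $(u,\xi)$ are $C^2$ coordinates near $0$. In
them $\Phi=u+g(u,\xi)$, where $g$ takes values in $W$, vanishes at $0$ together
with its first derivative, and satisfies $g(0,\xi)=G(\xi)$. For $v\in W$, put
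\[
\psi_v=\tfrac12|\Phi|^2+\ip v\Phi=\tfrac12|u|^2+\tfrac12|g|^2+\ip vg .
\]
Let $\psi=\psi_{\nu_0\hat r}$. Choose $\varrho$ so small that, for
$|d|\le\varrho$, the map $\Phi$ vanishes only at $0$, $\psi\ge0$,
$\ip{\hat r}G\ge\frac12\hat\mu|G|$, and the conclusion of
Lemma~\ref{lem:glaeser} holds for $\psi$.

(1) Let $\nu\le\nu_0/2$. Comparing a minimizer with $0$ gives
\[
\frac{\nu}{\nu_0}\psi+\frac12\Bigl(1-\frac\nu{\nu_0}\Bigr)|\Phi|^2
=\psi_r\le\eps|\Phi| .
\]
Thus $|u|\le|\Phi|\le4\eps$, and $s\to0$ uniformly as $\eps\to0$. Also
$\nu\psi\lesssim\eps^2$ and $\psi\lesssim|\Phi|\lesssim\eps$, so
$\psi(u,\xi)\lesssim\eps^2/(\eps+\nu)$. Taylor's formula and
Lemma~\ref{lem:glaeser} now give
\[
\tfrac12\nu_0\hat\mu|G(\xi)|\le\psi(0,\xi)
\le\psi(u,\xi)+|\nabla\psi(u,\xi)|\,|u|+C|u|^2
\lesssim\frac{\eps^2}{\eps+\nu}.
\]

(2) Choose $v_0,\dots,v_j\in\mathcal V$ such that the differences $v_i-v_0$ span
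$W$. Put $y=|G(\xi)|^{1/2}$. By Lemma~\ref{lem:glaeser},
$|\nabla_u\psi_{v_i}(0,\xi)|\lesssim y$. Subtracting gives
$|g_u(0,\xi)^\top(v_i-v_0)|\lesssim y$, and hence $\|g_u(0,\xi)\|\lesssim y$.
Therefore
\[
|g(u,\xi)-G(\xi)|\lesssim|u|y+|u|^2 .
\]
Since $\eps\le\nu$, we have $|w|+|u|\lesssim\nu$. Comparing the minimizer with
$(u,0)$ gives
\[
\ip w{g(u,\xi)}\le\tfrac12|g(u,0)|^2+\ip w{g(u,0)}\lesssim\nu|u|^2 .
\]
For small $\eps_0$, the definition of $\hat\mu$ gives
\[
\ip w{G(\xi)}\ge\bigl((1-\theta/2)\eps_c-\eps\bigr)y^2\ge\tfrac12\theta\hat\mu\nu y^2 .
\]
These three estimates imply $y^2\lesssim|u|y+|u|^2$. Hence
$y\lesssim|u|\le4\eps$.

(3) Here $a=0$, so the minimizer minimizes $\psi_w$. With $m=\eps-\eps_c$, we have
$\ip wn=-m$ and $|w|\lesssim\eps\asymp m$. By continuity, the arc contains a point
$\xi'$ with $|G(\xi')|=m$, and it can be chosen so that $G(\xi')/m\to n$ as
$m\to0$. Then
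\[
\psi_w(0,\xi')=-\tfrac12m^2+o(m^2)\le-\tfrac14m^2 .
\]
At the minimizer, $-|w||g|\le\psi_w\le-m^2/4$, so $|g|\gtrsim\eps$. Since
$|g(u,\xi)-G(\xi)|\lesssim|u|s=o(\eps)$, we obtain $|G(\xi)|\gtrsim\eps$. The
reverse bound follows from (1).
\end{proof}

\subsection*{Supplementary Lemmas}
\begin{lemma}[Normal form and optimality conditions]\label{lem:normal}
Under Assumption~\ref{ass}, let $u=\Pi\Phi(d)$, $\xi=d_\cN$, $s=|u|+|\xi|$ and
$P(\xi)=\nabla\bigl(\frac18|Q(\xi)|^2\bigr)$. The following statements hold.
\begin{enumerate}
\item[(a)] The pair $(u,\xi)$ gives $C^3$ coordinates on a neighborhood of
$\{|d|\le\varrho\}$, with $s\asymp|d|$ and $d_\cR=J_\cR^{-1}u+O(s^2)$.
\item[(b)] In these coordinates,
\begin{equation}\label{eq:grad}
\nabla_\xi l_\delta=f+D\xi+P(\xi)
+O\bigl(\kappa|u-a|+\kappa^2s+\kappa s^2+|u|s^2+s^4\bigr).
\end{equation}
\item[(c)] Every point of $\cM_\delta$ is interior to $U$ and satisfies
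\begin{align}
|u-a|&\lesssim(\kappa+s^2)s,\label{eq:O1}\\
|f+D\xi+P(\xi)|&\lesssim\kappa^2s+\kappa s^2+|a|s^2+s^4,\label{eq:O2}\\
(-\lambda_1)_+&\lesssim\kappa^2+s^2.\label{eq:O3}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The derivative of $d\mapsto(u,\xi)$ at $0$ is $J_\cR\oplus I$. The inverse
function theorem gives an inverse on a ball whose radius depends only on
$R,M,\sigma_+$, with uniformly bounded derivatives up to order three. Taylor's
formula gives the estimates.

(b) Put $g=\Pi^\perp\Phi$. Then $l_\delta=\frac12|u-a|^2+\frac12|g+w|^2$. By (a),
the second-order Taylor polynomial of $g$ is
\[
J\xi+\tfrac12Q(\xi)+B[u,\xi]+\tfrac12\Pi^\perp H[J_\cR^{-1}u,J_\cR^{-1}u].
\]
Let $\omega=\sigma+|u|+s^2$. For unit $\zeta\in\cN$, we obtain
\begin{gather*}
g=\tfrac12Q(\xi)+O(s\omega),\qquad g_u=O(s),\qquad
g_{\xi\xi}[\zeta,\zeta]=Q(\zeta)+O(s),\\
g_\xi\zeta=J\zeta+Q[\xi,\zeta]+B[u,\zeta]+O(s^2)=Q[\xi,\zeta]+O(\omega).
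\end{gather*}
Since $\ip{P(\xi)}\zeta=\frac12\ip{Q(\xi)}{Q[\xi,\zeta]}$, it follows that
\begin{align*}
\ip w{g_\xi\zeta}&=\ip{f+D\xi}\zeta+O(\kappa|u-a|+\kappa s^2),\\
\ip g{g_\xi\zeta}&=\ip{P(\xi)}\zeta+O(s^2\omega+s\omega^2).
\end{align*}
Their sum gives \eqref{eq:grad}.

(c) At a minimizer, $|u|,|g|\le|\Phi|\le2(\nu+\eps)$. Coercivity gives
$\frac12c_2|\xi|^2\le|g|+Cs\omega$. For small $\varrho$, this implies
$s^2\lesssim\nu+\eps+\sigma^2$. The minimizer is therefore interior when $\eps_0$
is small.

Stationarity in $u$ reads $u-a=-g_u^\top(g+w)$, which gives \eqref{eq:O1}.
Inserting \eqref{eq:O1} into \eqref{eq:grad} gives \eqref{eq:O2}. Finally, the
second-order necessary condition in the direction $\zeta=e_1$ is
\[
0\le|g_\xi\zeta|^2+\ip{g+w}{g_{\xi\xi}[\zeta,\zeta]}
=\lambda_1+O(\kappa^2+s^2),
\]
which gives \eqref{eq:O3}.
\end{proof}

\begin{lemma}[Optimal division of the perturbation]\label{lem:scalar}
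For $b,m\ge0$ and $\eps>0$, let
\[
X(b)=\sup_{0\le\tau\le\eps}\phi\Bigl(b\tau,\,m+\frac{\tau^2}\eps\Bigr),\qquad
Y(b)=\frac{b\eps}{(m^2+m\eps+b\eps^{3/2})^{1/2}},
\]
with $Y(0)=0$. Then
$X(b)\lesssim Y(b)\lesssim X(b)+b\,\mathbf 1_{\{m\le b^2\}}$, with absolute
constants.
\end{lemma}
\begin{proof}
Assume $b>0$. Interpreting division by zero as $+\infty$, put
\[
\chi=\min\bigl\{b\eps/m,\ (b\eps)^{1/3},\ b(\eps/m)^{1/2},\ (b^2\eps)^{1/4}\bigr\}.
\]
For $y>0$, the inequality $\chi\le y$ is equivalent to
$\eps\min\{b,b^2/y\}\le\max\{my,y^3\}$.

Take $y=\chi$. For every $\tau\in[0,\eps]$,
\[
b\tau\le\tau^2y/\eps+\eps\min\{b,b^2/y\}\le(m+\tau^2/\eps)y+y^3 .
\]
Thus $X\le2\chi$. Conversely, take $y=X>0$ and
$\tau=\frac\eps2\min\{1,b/y\}$. Then
\[
b\tau\le(m+\tau^2/\eps)y+y^3\le\tfrac12b\tau+my+y^3 .
\]
Hence $\eps\min\{b,b^2/y\}=2b\tau\le8\max\{my,y^3\}$, and $\chi\le8X$.

The quantity $Y$ is comparable to the minimum of the three entries of $\chi$ other
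than $(b\eps)^{1/3}$. So $\chi\lesssim Y$, and $Y\asymp\chi$ unless that entry is
the smallest. In that case $\eps\le b^2$ and $m\le(b\eps)^{2/3}\le b^2$, and
$Y\le(b^2\eps)^{1/4}\le b$.
\end{proof}

\begin{lemma}[Local form of Glaeser's inequality]\label{lem:glaeser}
If $\psi$ is $C^2$ and nonnegative near $0$, and $\psi(0)=0$, then
$|\nabla\psi|^2\le C\psi$ near $0$.
\end{lemma}
\begin{proof}
Let $\Lambda>0$ bound the Hessian on a ball about $0$ where $\psi\ge0$. Since
$\nabla\psi(0)=0$, the point $x'=x-\nabla\psi(x)/\Lambda$ lies in that ball for
small $x$. Taylor's formula gives
$0\le\psi(x')\le\psi(x)-|\nabla\psi(x)|^2/(2\Lambda)$.
\end{proof}

\end{document}
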